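\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\title{Depth dependence of the flocking estimates for the delayed\\ Cucker-Smale model under hierarchical leadership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cucker-Smale flock under hierarchical leadership, with potential $H(1+r^2)^{-\beta}$ and $\beta\le 1/2$, reaches consensus exponentially fast for every time delay. We study how its size and its rate of convergence depend on the length $h$ of the longest chain of command, when any number of agents start from one point with speeds at most one. For $0<\beta<1/2$ the diameter is $O(h^{1/(1-2\beta)})$ and the rate is at least of order $h^{-2\beta/(1-2\beta)}$. Our main result is that both exponents are attained up to any $\varepsilon>0$, for every delay, in space dimension large enough in terms of $\varepsilon$ and $\beta$. Hence they are the optimal dimension-free exponents. For $\beta=1/2$ we construct planar flocks, with at most two leaders per agent, whose diameter is at least $e^{c\sqrt h}$ and whose rate is at most $e^{-c\sqrt h}$. On the line and without delay, instead, the diameter is $O(h)$.
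\end{abstract}

\section{Introduction}

Alignment models describe how a group of birds, robots or other agents can agree on a common velocity through pairwise interactions. In the model of Cucker and Smale \cite{CS}, the positions and velocities $x_i,v_i\in\R^d$ of $N$ agents obey
\[
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^N a_{ij}(t)(v_j-v_i),\qquad a_{ij}(t)=\psi(|x_i(t)-x_j(t)|).
\]
Throughout the paper the potential $\psi$ is positive, non-increasing and Lipschitz continuous, and $\Phi(r)=\int_0^r\psi$. We write
\[
X(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad V(t)=\max_{i,j}|v_i(t)-v_j(t)|.
\]
One speaks of \emph{flocking} when $X$ stays bounded and $V$ tends to zero. The classical potential is
\begin{equation}\label{pot}
\psi(r)=\frac{H}{(1+r^2)^{\beta}},\qquad H>0,
\end{equation}
for which all solutions flock if $\beta\le1/2$ (see \cite{CS,HL}).

Shen \cite{Shen} proposed a variant in which each agent listens only to some agents of higher rank.

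\begin{Definition}
An \textbf{HL-flock} is a set of agents $\{1,\dots,N\}$ in which every $i>1$ has a nonempty set of leaders $\mathcal L(i)\subseteq\{1,\dots,i-1\}$, while $\mathcal L(1)=\varnothing$. Agent $1$ has \textbf{level} $0$, and the level of $i>1$ is one more than the largest level in $\mathcal L(i)$. The \textbf{depth} of the flock is the largest level of its agents.
\end{Definition}

We consider the version with a time delay $\tau\ge0$ studied by Pignotti and Reche Vallejo \cite{PR},
\begin{equation}\label{sys}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\in\mathcal L(i)}a_{ij}(t-\tau)\big(v_j(t-\tau)-v_i(t)\big),\qquad t>0.
\end{equation}
They proved that, if $\Phi(+\infty)=+\infty$, then for every delay every solution flocks and $V(t)=O(e^{-Bt})$ for some $B>0$ \cite[Theorem 3.1]{PR}. See \cite{PR2} for distributed delays. The proof adds one agent at a time, and at each step the bound on the diameter and the constant $B$ get worse. Our aim is to find out how much of this loss is unavoidable.

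In order to isolate the effect of the hierarchy, we let all the agents start from the same point.

\begin{Definition}
The initial data are \textbf{normalized} if
\[
x_i(s)=s\,v_i^0,\quad v_i(s)=v_i^0\quad(s\le0),\qquad v_1^0=0,\qquad |v_i^0|\le1 .
\]
For a solution of \eqref{sys} we set
\[
X_\infty=\sup_{t\ge0}X(t),\qquad B_\infty=\sup\{B\ge0:\ V(t)=O(e^{-Bt})\}.
\]
We denote by $\mathcal X_d(h)$ the supremum of $X_\infty$, and by $\mathcal B_d(h)$ the infimum of $B_\infty$, over all HL-flocks in $\R^d$ of depth at most $h$, with any number of agents and normalized data.
\end{Definition}

For the potential \eqref{pot} with $0<\beta<1/2$, any fixed $\tau\ge0$ and $\varepsilon>0$, and large $h$, we will prove that
\begin{equation}\label{summary}
h^{\frac1{1-2\beta}-\varepsilon}\le\mathcal X_d(h)\le Ch^{\frac1{1-2\beta}},\qquad
c\,h^{-\frac{2\beta}{1-2\beta}}\le\mathcal B_d(h)\le h^{-\frac{2\beta}{1-2\beta}+\varepsilon},
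\end{equation}
provided that $d\ge d_0(\beta,\varepsilon)$. The two bounds without $\varepsilon$ hold in every dimension. Already in the plane we obtain the superlinear bound $\mathcal X_2(h)\ge c\,h^{(1-\beta)/(1-2\beta)}$. For $\beta=1/2$ we show that
\[
e^{c\sqrt h}\le\mathcal X_d(h)\le e^{Ch},\qquad e^{-Ch}\le\mathcal B_d(h)\le e^{-c\sqrt h}\qquad(d\ge2).
\]
Thus, at the critical exponent, the theorem of \cite{PR} has no version with constants polynomial in the depth. The same examples exclude constants polynomial in $N$. By contrast, $\mathcal X_1(h)$ is linear in $h$ when $\tau=0$.

The closest earlier result is due to Cotil \cite[Theorem 3.7]{Cotil}, who calls $h$ the height. He proved that for $\tau=0$ flocking occurs if $hV(0)<(r-X(0))\psi(r)$ for some $r$. For \eqref{pot} with $\beta<1/2$ the smallest such $r$ has order $h^{1/(1-2\beta)}$. Our upper bound on the diameter is a delayed counterpart of this criterion, obtained with a functional of Ha--Liu type \cite{HL}. The contribution of this paper lies in the examples: we know of no earlier superlinear lower bound for $\mathcal X_d(h)$.

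Sufficient conditions for delayed flocking on general digraphs, in which the distance from the root restricts the admissible potentials, are given in \cite{DHK,CCP}. Slowly converging examples are known when the links are switched on and off by prescribed weights \cite{ABR}. Chazelle \cite{Ch} found the worst-case convergence time of a discrete model with finite interaction range. In those examples the network changes in time. Here the network is fixed, and all switching has to be produced by the motion itself.

The paper is organized as follows. Section \ref{prel} contains some tools, the upper bound and the case of the line. In Section \ref{plane} we construct the planar flocks. In Section \ref{sharp} we use the planar mechanism as a component of a larger construction and prove \eqref{summary}.

\section{Preliminary results}\label{prel}

From now on the data are normalized, so that agent $1$ rests at the origin. We will often use two elementary facts.

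The first is \emph{convexity} (cf.\ \cite{Shen,PR}). By variation of constants, $v_i(t)$ is an average of $v_i^0$ and of earlier velocities of the leaders of $i$. In particular, no speed ever exceeds the largest initial speed.

The second is \emph{symmetry}. The trajectory of an agent is uniquely determined by its initial velocity and by the trajectories of its leaders, and this dependence commutes with the linear isometries of $\R^d$.

\begin{Proposition}\label{upper}
Consider an HL-flock of depth at most $h$, and suppose that $X^*$ satisfies $\Phi(X^*)=\Phi(2h\tau)+2h$. Then $X_\infty\le X^*$ and $B_\infty\ge\psi(X^*)$. For the potential \eqref{pot} we have $X^*\le Ch^{1/(1-2\beta)}$ if $\beta<1/2$ and $X^*\le e^{Ch}$ if $\beta=1/2$, where $C=C(H,\beta,\tau)$.
\end{Proposition}

\begin{proof}
For $t\ge0$ put $Y(t)=\max_{[-\tau,t+h\tau]}X$ and $\mathcal I(t)=\int_0^t\psi(Y)$. Let $u_0\equiv0$. For $l\ge1$, let $u_l(t)=1$ if $t\le0$ and $u_l=e^{-\mathcal I}\sum_{n<l}\mathcal I^n/n!$ if $t>0$. Then $\dot u_l=\psi(Y)(u_{l-1}-u_l)$ for $t>0$, and $u_l(t)$ is non-increasing in $t$ and non-decreasing in $l$.

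We claim that $|v_i(t)|\le u_l(t-l\tau)$ if $i$ has level $l$. This is clear if $l=0$ or $t\le l\tau$. For $t>l\tau$, induction on $l$ gives
\[
\frac{d|v_i|}{dt}\le A(t)\big(u_{l-1}(t-l\tau)-|v_i|\big),\qquad A(t)=\sum_{j\in\mathcal L(i)}a_{ij}(t-\tau)\ge\psi(Y(t-l\tau)).
\]
Since $u_{l-1}\le u_l$, the function $u_l(t-l\tau)$ satisfies the reverse differential inequality, and the claim follows.

Hence $V(t+h\tau)\le2u_h(t)$ and $\dot Y\le2u_h$ a.e. The sum $\sum_{l=1}^h\dot u_l$ telescopes to $-\psi(Y)u_h$, so $\Phi(Y)+2\sum_{l=1}^hu_l$ is non-increasing. As $Y(0)\le2h\tau$, we get $Y\le X^*$. Then $\mathcal I(t)\ge\psi(X^*)t$, which gives the bound on $B_\infty$. The last statement follows from the growth of $\Phi$.
\end{proof}

On the line, the undelayed model has first integrals (see \cite{HKPZ} for the all-to-all case). They give a much smaller bound.

\begin{Proposition}\label{line}
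If $\tau=0$ and $\Phi(+\infty)=+\infty$, then $h\,\Phi^{-1}(1)\le\mathcal X_1(h)\le2h\,\Phi^{-1}(2)$.
\end{Proposition}

\begin{proof}
Extend $\Phi$ as an odd function. Integrating \eqref{sys} we find
\[
\sum_{j\in\mathcal L(i)}\Phi(x_i-x_j)=v_i^0-v_i\in[-2,2].
\]
If $x_i$ lies outside the convex hull of the positions of its leaders, all the terms have the same sign. So $x_i$ is always within $\Phi^{-1}(2)$ of this hull, and $|x_i|\le h\Phi^{-1}(2)$. For the lower bound take $\mathcal L(i)=\{i-1\}$ and $v_i^0=1$ for $2\le i\le h+1$. The velocities tend to zero by Proposition \ref{upper}, hence $x_i-x_{i-1}\to\Phi^{-1}(1)$.
\end{proof}

The next lemma limits the speed at which information travels down a chain.

\begin{Lemma}\label{speed}
Let $\Delta\ge0$ and let $Z_0,\dots,Z_m$ be nonnegative functions on $(-\infty,t_1]$, with $Z_0\le1$. For $i\ge1$, assume that $Z_i$ is Lipschitz, vanishes for $t\le0$, and satisfies $\dot Z_i(t)\le\bar A(t)Z_{i-1}(t-\Delta)$ a.e., where $\bar A\ge0$. If $8\int_0^{t_1}\bar A\le m$, then $Z_m\le e^{-m}$.
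\end{Lemma}

\begin{proof}
By induction, $Z_i(t)\le(\int_0^t\bar A)^i/i!$ for $t\ge0$. Moreover $(m/8)^m/m!\le(e/8)^m\le e^{-m}$.
\end{proof}

Both of our constructions end with the following observation.

\begin{Lemma}\label{last}
Suppose that agent $i$ has exactly two leaders and is at distance at least $r$ from both of them for all large $t$. Suppose also that, for some unit vector $\nu$, we have $v_i^0\cdot\nu>0$ and $v_j(t)\cdot\nu\ge0$ for all $t$ and $j\in\mathcal L(i)$. Then $X_\infty\ge r$ and $B_\infty\le2\psi(r)$.
\end{Lemma}

\begin{proof}
The first bound is obvious. The function $u=v_i\cdot\nu$ stays positive and satisfies $\dot u\ge-2\psi(r)u$ for large $t$. Since $v_1=0$, we have $V\ge u$.
\end{proof}

Finally, an agent with very many leaders has almost no inertia. It is convenient to work with the limiting objects.

\begin{Definition}
A \textbf{generalized flock} is an HL-flock in which some agents $i>1$, not directly led by agent $1$, are declared \textbf{fast}. A fast agent has weights $w_{ij}>0$, $j\in\mathcal L(i)$, and its velocity equation is replaced by
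\begin{equation}\label{fast}
v_i(t)=\frac{\sum_{j\in\mathcal L(i)}w_{ij}a_{ij}(t-\tau)v_j(t-\tau)}{\sum_{j\in\mathcal L(i)}w_{ij}a_{ij}(t-\tau)},\qquad t>0.
\end{equation}
The other agents are called \textbf{ordinary}. For $W\ge1$, the \textbf{$W$-approximation} of the flock is obtained by replacing \eqref{fast} with
\[
\dot v_i(t)=\sum_{j\in\mathcal L(i)}\lceil Ww_{ij}\rceil\,a_{ij}(t-\tau)\big(v_j(t-\tau)-v_i(t)\big).
\]
\end{Definition}

Equation \eqref{fast} is explicit if $\tau>0$. If $\tau=0$, it is a differential equation for $x_i$ whose right-hand side is bounded, measurable in $t$ and locally Lipschitz in $x_i$. So solutions exist and are unique. Convexity and symmetry remain valid for generalized flocks and for their approximations. The following singular perturbation argument is standard.

\begin{Lemma}\label{approx}
The trajectories of a $W$-approximation are those of an HL-flock of the same depth solving \eqref{sys}. As $W\to\infty$, the positions converge to those of the generalized flock, uniformly on bounded time intervals.
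\end{Lemma}

\begin{proof}
Replace every agent $i>1$ by a large number of copies with the same data. For each $j\in\mathcal L(i)$, let each copy of $i$ follow $\lceil Ww_{ij}\rceil$ copies of $j$ if $i$ is fast, and one copy otherwise. This proves the first statement.

Fix $t_1>0$ and put $\mathcal E(t)=\int_0^t|v_i^W-v_i|$, which dominates $|x_i^W-x_i|$. We show by induction on the level that $\mathcal E(t_1)\to0$. If $i$ is fast, then $\dot v_i^W=A^W(\bar v^W-v_i^W)$ on $[0,t_1]$, where $cW\le A^W\le CW$ and $\bar v^W$ is the weighted mean of the delayed velocities of the leaders. By the induction hypothesis,
$\int_0^t|\bar v^W-v_i|\le o(1)+C\int_0^t\mathcal E$. By variation of constants,
\[
|v_i^W(t)-v_i(t)|\le2e^{-cWt}+\int_0^tCWe^{-cW(t-s)}\big(|\bar v^W(s)-v_i(s)|+|v_i(s)-v_i(t)|\big)\,ds.
\]
Integrating in $t$ and using the continuity of translations in $L^1$, we get $\mathcal E(t)\le o(1)+C\int_0^t\mathcal E$. For an ordinary agent the same inequality follows directly from \eqref{sys}. Gronwall's lemma concludes the proof.
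\end{proof}

\section{A lower bound in the plane}\label{plane}

Take two points of the unit circle at angles $\pm\theta$. Their midpoint is at distance about $\theta$ from both, but only about $\theta^2/2$ inside the circle. We can therefore stack $\theta^{-2}$ polygons, each following the previous one through long links, and lose only a constant factor in speed.

\begin{Theorem}\label{planar}
Let $0<\sigma\le1$ and $h\ge4+64\psi(0)\tau$. There is an HL-flock in $\R^2$ of depth $h$, with at most $16h^{3/2}$ agents, at most two leaders per agent and normalized data with $|v_i^0|\le\sigma$, such that
\[
X_\infty\ge r\sqrt h\qquad\text{and}\qquad B_\infty\le2\psi(r\sqrt h)
\]
for every $r>0$ with $\Phi(r)\le2^{-10}\sigma\sqrt h$.
\end{Theorem}

\begin{proof}
Let $m=h-2$, $n=8\lceil\sqrt h\rceil$ and $\theta=2\pi/n$. Then $\cos^m\theta\ge1/2$ and $\sin\theta\ge1/(4\sqrt h)$. Identify $\R^2$ with $\mathbb C$. For $0\le j\le m$ and every $n$-th root of unity $\omega$, take an agent $(j,\omega)$ with initial velocity $\sigma(\cos\theta)^j\omega$. The agents $(0,\omega)$ follow agent $1$. For $j\ge1$, the agent $(j,\omega)$ follows the two agents $(j-1,\omega e^{\pm\mathrm i\theta})$. One last agent, with initial velocity $\sigma$, follows $(m,e^{\pm\mathrm i\pi/4})$.

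By symmetry, $(j,\omega)$ has position $r_j(t)\omega$ with $r_j$ real. Write $\dot r_j=\sigma(\cos\theta)^jU_j$. Then $U_j=1$ for $t\le0$, and
\[
\dot U_j(t)=A_j(t)\big(U_{j-1}(t-\tau)-U_j(t)\big),\qquad 0<A_j(t)\le2\psi\big(|r_j(t-\tau)|\sin\theta\big),\qquad j\ge1.
\]
Indeed, $|r_j|\sin\theta$ is the distance of the agent from the lines on which its leaders move. Since $0\le U_0\le1$, all the $U_j$ lie in $[0,1]$. Define
\[
Z_j(t)=\min\Big\{1,\ 2\max_{s\le t}\,(1-U_j(s))\Big\}\ge1-U_j(t),\qquad\gamma=\frac{\sigma}{16\sqrt h}.
\]
As long as $Z_j(t)<1$ we have $r_j(s)\ge\sigma s/4$ on $[0,t]$, and so $A_j(t)\le2\psi(\gamma(t-\tau)_+)$. Once $Z_j$ reaches $1$ it is constant. Therefore, for $j\ge1$,
\[
\dot Z_j(t)\le\bar A(t)Z_{j-1}(t-\tau)\quad\text{a.e.},\qquad\bar A(t)=4\psi(\gamma(t-\tau)_+).
\]
For $t_1=r/\gamma$ we have
\[
8\int_0^{t_1}\bar A\le32\psi(0)\tau+\frac{32\,\Phi(r)}{\gamma}\le32\psi(0)\tau+\frac h2\le m.
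\]
Lemma \ref{speed} gives $Z_m(t_1)<1$. Hence $r_m(t)\ge\sigma t_1/4=4r\sqrt h$ for all $t\ge t_1$. The last agent stays on the real axis, at distance at least $r_m/\sqrt2$ from its leaders. We conclude by Lemma \ref{last}.
\end{proof}

Taking $\sigma=1$ and the largest admissible $r$, and recalling Proposition \ref{upper}, we obtain the following.

\begin{Corollary}\label{cor}
Let $\psi$ be given by \eqref{pot}, and let $\tau\ge0$ and $d\ge2$. There are constants $c,C>0$, depending only on $H,\beta,\tau$, such that for large $h$:
\begin{enumerate}
\item if $0<\beta<1/2$, then $\mathcal X_d(h)\ge c\,h^{\frac{1-\beta}{1-2\beta}}$ and $\mathcal B_d(h)\le Ch^{-\frac{2\beta(1-\beta)}{1-2\beta}}$;
\item if $\beta=1/2$, then $e^{c\sqrt h}\le\mathcal X_d(h)\le e^{Ch}$ and $e^{-Ch}\le\mathcal B_d(h)\le e^{-c\sqrt h}$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
In terms of the number of agents, for $\beta=1/2$ these flocks satisfy $X_\infty\ge\exp(cN^{1/3})$ and $B_\infty\le\exp(-cN^{1/3})$. The theorem also applies to integrable potentials. It shows that, for large $h$, initial speeds not exceeding $2^{10}\Phi(+\infty)/\sqrt h$ can prevent flocking, even though all the agents start from the same point.
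\end{Remark}

\section{The optimal dimension-free exponents}\label{sharp}

We now prove our main result. Together with Proposition \ref{upper}, it gives \eqref{summary}.

\begin{Theorem}\label{main}
Let $\psi$ be given by \eqref{pot} with $0<\beta<1/2$, and let $\tau\ge0$ and $0<\varepsilon<1$. There is $d_0\le C(\beta)/\varepsilon$ such that, for all $d\ge d_0$ and all $h\ge h_0(H,\beta,\tau,\varepsilon)$, some HL-flock in $\R^d$ of depth at most $h$, with normalized data, satisfies
\[
X_\infty\ge h^{\frac1{1-2\beta}-\varepsilon}\qquad\text{and}\qquad B_\infty\le h^{-\frac{2\beta}{1-2\beta}+\varepsilon}.
\]
\end{Theorem}

Put $\alpha=2\beta\in(0,1)$ and $\langle r\rangle=(1+r^2)^{1/2}$, so that $\psi(r)=H\langle r\rangle^{-\alpha}$.

The idea is as follows. A chain of $h$ links of length $R$ remembers its velocity for a time of order $hR^\alpha$. During this time its last agent can be used to stretch the links of a new chain, and the process gains until $R\approx hR^\alpha$. The difficulty is that the connections used to stretch a chain also bypass it: when the stretching agents stop, the whole chain stops. So these connections must be cut after use. We route them through $q$ stacks of polygons, each of which almost stops transmitting once it has been inflated. The stacks have to be inflated one after another, beginning with the one nearest to the chain. For this reason we construct, by induction, agents whose velocity components are turned on in a prescribed order.

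\subsection{Signals}

Fix an integer $q\ge1$, let $d=3q+2$, and take an orthogonal decomposition
\[
\R^d=E\oplus\R f\oplus\Pi_1\oplus\dots\oplus\Pi_q.
\]
Here $|f|=1$, each $\Pi_a$ is a plane, and $E$ has an orthonormal basis $e_0,\dots,e_q$. Let
\[
\mathcal Q_\sigma=\Big\{\sigma\sum_{a=0}^qy_ae_a:\ 0\le y_a\le1\Big\},\qquad
A_*=\psi\big(\Phi^{-1}(\Phi(2\tau)+2)\big),\qquad C_0=\frac{9H}{1-\alpha}.
\]
Fix $K\ge4$, depending only on $H,\alpha,\tau$, such that
\begin{equation}\label{K}
200H\le KA_*,\qquad200H\tau\le K,\qquad400C_0\le HK^{1-\alpha}.
\end{equation}
Given $T>0$, we write $T_a=K^{a-1}T$ for $1\le a\le q+1$.

\begin{Definition}
Let $0<\sigma\le1/(q+1)$. A \textbf{$(\sigma,T,\delta)$-signal} is an agent of a generalized flock whose velocity has the form $\sigma\sum_{a=0}^qy_a(t)e_a$ and has the following properties.
\begin{itemize}
\item[(S1)] It equals $\sigma e_0$ for $t\le0$ and belongs to $\mathcal Q_\sigma$ for all $t$. The same is true in every $W$-approximation.
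\item[(S2)] $y_0\ge1-\delta$ on $[0,T_{q+1}]$.
\item[(S3)] For $1\le a\le q$, we have $y_a\le\delta$ on $[0,T_a]$ and $y_a\ge1/2$ on $[T_{a+1}/2,T_{a+1}]$.
\end{itemize}
The depth of the signal is the depth of its flock.
\end{Definition}

Signals will be produced at the end of suitably loaded chains. Given $\sigma,T,\mu>0$, set
\begin{equation}\label{load}
\begin{gathered}
m_0=0,\qquad m_a=\lceil8\mu T_a\rceil\quad(1\le a\le q+1),\qquad m=2m_{q+1},\\
\xi_i=\sigma\sum_{0\le a\le q,\ i\le m-m_a}e_a\qquad(1\le i\le m).
\end{gathered}
\end{equation}
Note that $\xi_m=\sigma e_0$.

\begin{Lemma}\label{chain}
Let $u_0\equiv0$. For $1\le i\le m$, let $u_i:\R\to\mathcal Q_\sigma$ be Lipschitz and equal to $\xi_i$ for $t\le0$. Suppose that, a.e.\ on $(0,T_{q+1})$,
\begin{equation}\label{chaineq}
\dot u_i(t)=A_i(t)\big[p_i(t)y(t)\xi_i+(1-p_i(t))u_{i-1}(t-\Delta)-u_i(t)\big],
\end{equation}
where $p_i(t),y(t)\in[0,1]$ and $\Delta\ge0$. Put $\underline A=200\mu/K$ and assume that:
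\begin{itemize}
\item[(a)] $\underline A\Delta\le1$, $\ \underline A\le A_i\le\bar A$, and $\int_0^t\bar A\le\mu t$ for $T\le t\le T_{q+1}$;
\item[(b)] for some $t_*\in[0,T]$, we have $y\ge1-\delta$ on $(0,t_*)$ and $p_i\le\eta$ on $(t_*,T_{q+1})$;
\item[(c)] $\delta':=\delta+m\eta+e^{-\mu T}\le1/4$.
\end{itemize}
Then $u_m$ satisfies {\rm(S2)} and {\rm(S3)} with $\delta'$ in place of $\delta$.
\end{Lemma}

\begin{proof}
Fix $a\in\{0,\dots,q\}$ and put $i_0=m-m_a$, $z_i=u_i\cdot e_a/\sigma$ and $\zeta_i=1-z_i$.

For $i>i_0$, the function $z_i$ vanishes for $t\le0$ and satisfies $\dot z_i(t)\le\bar A(t)z_{i-1}(t-\Delta)$. If $a\ge1$, Lemma \ref{speed} gives $z_m\le e^{-m_a}\le\delta'$ on $[0,T_a]$. This is the first half of (S3).

For $1\le i\le i_0$, the function $\zeta_i$ vanishes for $t\le0$, and (b) yields
\[
\dot\zeta_i\le A_i\big(\max\{\delta,\zeta_{i-1}(t-\Delta)\}+\eta-\zeta_i\big).
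\]
So Lemma \ref{speed} applies to $Z_i=(\zeta_i-\delta-i\eta)_+$. Since $i_0\ge m_{q+1}$, we obtain
\begin{equation}\label{stay}
\zeta_{i_0}(t)\le\delta+i_0\eta+e^{-\mu T},\qquad t\le T_{q+1}.
\end{equation}
For $a=0$ this is (S2).

Let now $a\ge1$. We claim that, for $0\le l\le m_a$ and $t\le T_{q+1}$,
\[
\zeta_{i_0+l}(t)\le\phi_l(t):=\delta+(i_0+l)\eta+e^{-\mu T}+4^le^{-\underline A(t-t_*)/2}.
\]
This follows from \eqref{stay} if $l=0$, and it is trivial if $t\le t_*$. For $i=i_0+l>i_0$ and $t>t_*$ we have $\dot\zeta_i\le A_i(\eta+\zeta_{i-1}(t-\Delta)-\zeta_i)$. On the other hand, by (a),
\[
A_i\big(\eta+\phi_{l-1}(t-\Delta)-\phi_l(t)\big)=A_i\Big(\frac{e^{\underline A\Delta/2}}4-1\Big)4^le^{-\underline A(t-t_*)/2}\le\dot\phi_l(t).
\]
The claim follows by comparison and induction on $l$.

By (c) we have $\mu T\ge1$, so $m_a\le9\mu T_a$ and $4^{m_a}\le e^{13\mu T_a}$. If $t\ge T_{a+1}/2$, then $t-t_*\ge KT_a/4$, whence $\underline A(t-t_*)/2\ge25\mu T_a$. Thus $\zeta_m(t)\le\delta'+e^{-12}\le1/2$ on $[T_{a+1}/2,T_{q+1}]$. This completes the proof of (S3).
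\end{proof}

A plain chain starts the induction.

\begin{Lemma}\label{base}
If $HT\ge2$, there is a $(\frac1{q+1},T,e^{-HT})$-signal of depth at most $18HK^qT$.
\end{Lemma}

\begin{proof}
Use \eqref{load} with $\sigma=1/(q+1)$ and $\mu=H$. Take a chain of $m$ ordinary agents, each following only its predecessor, with initial velocities $\xi_1,\dots,\xi_m$. In this proof we give the index $0$ to the ultimate leader, and we put $\xi_0=0$. The velocities $u_i$ stay in $\mathcal Q_\sigma$ by convexity. They solve \eqref{chaineq} with $p_i=0$, $\Delta=\tau$ and $A_i\le H$.

To bound $A_i$ from below, let $s_i(t)=x_{i-1}(t-\tau)-x_i(t)$. Then $\dot u_i=A_i\dot s_i$ and $A_i\ge\psi(|s_i|+\tau)$. From $\ddot s_i=\dot u_{i-1}(t-\tau)-A_i\dot s_i$ we get $\frac d{dt}|\dot s_i|\le|\dot u_{i-1}(t-\tau)|-|\dot u_i(t)|$. Hence
\[
\int_0^\infty|\dot u_i|\le|\xi_i-\xi_{i-1}|+\int_0^\infty|\dot u_{i-1}|\le\sum_{l=1}^i|\xi_l-\xi_{l-1}|\le(2q+1)\sigma\le2.
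\]
Since $\frac d{dt}\Phi(|s_i|+\tau)\le|\dot u_i|$ and $|s_i(0)|\le\tau$, it follows that $A_i\ge A_*$. By \eqref{K}, Lemma \ref{chain} applies with $\delta=\eta=t_*=0$.
\end{proof}

\subsection{A long link}

Fix $\lambda\ge2K^q$. Let $k=n^2$, with $n$ a large integer. Suppose that we are given a $(\sigma,T,\delta)$-signal such that, with $R=\sigma T$,
\begin{equation}\label{hyp}
\delta\le k^{-2},\qquad R^{\min\{\alpha,1-\alpha\}}\ge k^3.
\end{equation}
From now on $c$ and $C$ denote positive constants depending only on $H,\alpha,\tau,q,\lambda$. The expression ``$k$ large'' and the symbol $o(\cdot)$, which refers to $k\to\infty$, are uniform in everything else. Set
\[
T^*=\lambda T_{q+1},\qquad L=qk,\qquad\theta=\frac{2\pi}n,\qquad w=\Big(\frac{w_0}k\Big)^{1-\alpha},
\]
where $w_0\in(0,1)$ is a constant to be chosen in the proof of Lemma \ref{valve}. Let $\Omega_a$ be the set of vertices of a regular $n$-gon inscribed in the unit circle of $\Pi_a$. Divide $\{1,\dots,L\}$ into consecutive blocks of length $k$, named \emph{in decreasing order} $J_q,J_{q-1},\dots,J_1$.

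Let $I$ be an agent, other than agent $1$, whose velocity $u(t)$ lies in $E$ and satisfies $|u|\le\sigma/2$. Let $\xi\in E$ with $|\xi|\le\sigma/2$, and put $b=(\sigma^2-|\xi|^2)^{1/2}$. The \textbf{cell} with input $I$ and load $\xi$ consists of the following agents, where $\omega=(\omega_1,\dots,\omega_q)$ ranges over $\Omega_1\times\dots\times\Omega_q$.
\begin{enumerate}
\item The agent $(0,\pm,\omega)$ is the given signal, in a copy of its flock transformed by a linear isometry with $e_0\mapsto(\xi\pm bf)/\sigma$ and $e_a\mapsto\omega_a$. All the copies share agent $1$. The velocity of $(0,\pm,\omega)$ is
\[
y_0(t)(\xi\pm bf)+\sigma\sum_{a=1}^qy_a(t)\omega_a.
\]
\item We put $I_0=I$. For $1\le j<L$, the fast agent $I_j$ follows only $I_{j-1}$.
\item For $j\in J_a$, the fast agent $(j,\pm,\omega)$ follows $I_{j-1}$ with weight $w$. It also follows, with weight $1/2$ each, its two \emph{parents} $(j-1,\pm,\omega')$, which carry the same sign and where $\omega'$ is obtained from $\omega$ by rotating $\omega_a$ through $\theta$ or $-\theta$.
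\item The fast agent $Q^+$ follows all the agents $(L,+,\omega)$, and the fast agent $Q^-$ follows all the agents $(L,-,\omega)$. All these weights equal $1$.
\item The \emph{output} $O$ is an ordinary agent following $Q^+$ and $Q^-$.
\end{enumerate}
All the new agents in items 2--5 have initial velocity $\xi$.

Consider the group generated by the reflection $f\mapsto-f$ and by the symmetries of the polygons $\Omega_a$. It fixes the trajectory of $I$, and it permutes the trajectories in item 1 as it permutes their labels. By symmetry, the same holds throughout the cell, and also in every $W$-approximation. In particular, $O$ moves in $E$, the agents $Q^\pm$ move in $E\oplus\R f$, and every agent in item 3 is equidistant from its two parents.

We compensate for the delay by shifting the time in each layer. For $t\ge0$, let $\tilde x_j(t)$ and $\tilde v_j(t)$ be the position and the velocity of $(j,+,\omega)$ at time $t+j\tau$. By symmetry,
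\[
\tilde x_j(t)\in E+\rho_j(t)f+\sum_{a=1}^qr_{j,a}(t)\omega_a ,
\]
with $\rho_j$ and $r_{j,a}$ independent of $\omega$. By induction on $j$, the velocity components of $(j,+,\omega)$ along $f$ and $\omega_a$ are nonnegative at all times. So $\rho_j$ and $r_{j,a}$ are nonnegative and non-decreasing.

For $j\in J_a$ we introduce four quantities. Let $D_j(t)$ and $G_j(t)$ be the distances of $(j,+,\omega)$ from either parent and from $I_{j-1}$, respectively, at time $t+(j-1)\tau$. Let $\ell_j(t)=r_{j-1,a}(t)\sin\theta$ be half the distance between the parents at that time. Let $s_j(t)$ be the midpoint of the parents at that time, minus $\tilde x_j(t)$. All speeds are at most $1$, so
\begin{equation}\label{geom}
\ell_j\le D_j\le\ell_j+|s_j|+\tau,\qquad G_j\ge\rho_j-\tau,
\end{equation}
and at $t=0$ all these quantities, as well as $r_{j,a}$, are at most $Ck$. Finally, put
\[
\kappa_j=\frac{w\,\psi(G_j)}{\psi(D_j)},\qquad P_0=1,\qquad P_j=\prod_{i=1}^j\frac1{1+\kappa_i}.
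\]

Let $\bar v$ be the mean of the shifted velocities of the parents. Then \eqref{fast} reads $\tilde v_j-u=(\bar v-u)/(1+\kappa_j)$. Moreover, $\bar v$ is obtained from $\tilde v_{j-1}$ by multiplying its $\Pi_a$-component by $\cos\theta$. Hence, for $t>0$,
\begin{equation}\label{vel}
\tilde v_j-u=P_j\Big(y_0(\xi+bf)-u+\sigma\sum_{a=1}^q\gamma_{j,a}\,y_a\,\omega_a\Big),
\end{equation}
with constants $\gamma_{j,a}\in[\cos^k\theta,1]\subset[c,1]$. Since $\dot s_j=\bar v-\tilde v_j=\kappa_j(\tilde v_j-u)$, we get
\begin{equation}\label{slip}
|\tilde v_j-u|\le C\sigma P_j,\qquad|\dot s_j|\le C\sigma\kappa_jP_j=C\sigma(P_{j-1}-P_j).
\end{equation}

Thus $P_L$ is the fraction of the signal that passes through the cell. The key lemma says that enough of it passes before time $T$ to separate $Q^+$ from $Q^-$, while almost none passes between $T_{q+1}$ and $T^*$.

\begin{Lemma}\label{valve}
For a suitable $w_0$ and for $k$ large,
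\begin{align}
\rho_j(t)&\ge\tfrac13\min\{\sigma t,R\}-Ck^2,&&0\le j\le L,\quad t\ge0,\label{open}\\
P_L(t)&\le k^{-a/20},&&1\le a\le q,\quad T_{a+1}\le t\le T^*.\label{closed}
\end{align}
\end{Lemma}

\begin{proof}
\emph{Step 1: proof of \eqref{open}.} In this step the constants do not depend on $w_0$. Since $\rho_j$ is non-decreasing, we may fix $t\le T$. By (S3), \eqref{geom} and \eqref{vel}, there is a number $z=Ck+\delta\sigma t\ge1$ such that $|s_j(0)|\le z$ and $D_j\le|s_j|+z$ on $[0,t]$. By (S2), $\dot\rho_j=by_0P_j\ge\sigma P_j/2$ on the same interval. Using \eqref{slip} and \eqref{geom}, we find that there
\[
\big(\Phi(|s_j|+z)\big)'\le\psi(D_j)\,|\dot s_j|\le Cw\,\psi(G_j)\,\sigma P_j\le Cw\,\psi(\rho_j)\dot\rho_j .
\]
Therefore $\Phi(|s_j(t)|+z)\le\Phi(2z)+Cw\,\Phi(Ck+\sigma t)$. As $\Phi(r)$ is comparable to $r^{1-\alpha}$ for $r\ge1$, this gives
\[
|s_j(t)|\le Ck+C\Big(\delta+\frac{w_0}k\Big)\sigma t,\qquad\sum_{j=1}^L|s_j(t)|\le Ck^2+C\Big(\frac1k+w_0\Big)\sigma t.
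\]
Now $\rho_0(t)\ge\sigma t/2$ and $\rho_{j-1}-\rho_j=s_j\cdot f$. So \eqref{open} holds if $w_0$ is small enough and $k$ is large. We fix such a $w_0$.

\emph{Step 2: reduction to the lengths $\ell_j$.} On $[T,T^*]$ we have
\begin{equation}\label{scale}
R/4\le G_j\le CR,\qquad D_j\le CR,\qquad\sum_{j=1}^L|s_j|\le CR.
\end{equation}
The lower bound comes from \eqref{open} and \eqref{hyp}. The upper bounds on $G_j$ and $D_j$ hold because all the speeds involved are at most $C\sigma$. The last bound follows by summing \eqref{slip} over $j$, since the sum telescopes. Define
\[
\chi_j=w\Big(\frac{\ell_j}{\langle G_j\rangle}\Big)^\alpha,\qquad S_J=\sum_{j\in J}\chi_j\quad\text{for }J\subseteq\{1,\dots,L\}.
\]
Then $\chi_j\le\kappa_j\le Cw\le1$. By \eqref{geom}, the subadditivity of $r\mapsto r^\alpha$ and H\"older's inequality,
\[
\sum_{j=1}^L(\kappa_j-\chi_j)\le CwR^{-\alpha}\sum_{j=1}^L(|s_j|+\tau+1)^\alpha\le CwL^{1-\alpha}\le C.
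\]
Consequently, for every $J$,
\begin{equation}\label{log}
\tfrac12S_J\le\sum_{j\in J}\log(1+\kappa_j)\le S_J+C\qquad\text{on }[T,T^*].
\end{equation}

\emph{Step 3: the block $J_a$ closes.} We claim that $S_{J_a}(t_a)\ge\frac14\log k$ for some $t_a\in[T_{a+1}/2,T_{a+1}]$. Suppose not. A layer $j$ preceding $J_a$ belongs to a block $J_{a'}$ with $a'>a$. By (S3), it has $\ell_j\le Ck+C\delta R\le CR/k$ on $[T,T_{a+1}]$, and so $\chi_j\le C/k$ there. Then \eqref{log} gives $P_{j-1}\ge ck^{-1/4}$ on $[T_{a+1}/2,T_{a+1}]$ for all $j\in J_a$. On this interval $y_a\ge1/2$, so \eqref{vel} yields
\[
r_{j-1,a}(T_{a+1})\ge cRk^{-1/4},\qquad\ell_j(T_{a+1})\ge cRk^{-3/4},\qquad j\in J_a.
\]
Hence $S_{J_a}(T_{a+1})\ge c\,kw\,k^{-3\alpha/4}\ge ck^{\alpha/4}$. For large $k$ this is a contradiction.

\emph{Step 4: the block stays closed.} Since $\chi_j\le1$, for large $k$ we can split $J_a$ into an initial part $J'$ and a final part $J''$ with
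\[
S_{J'}(t_a)\ge\tfrac19\log k,\qquad S_{J''}(t_a)\ge\tfrac19\log k.
\]
The $\ell_j$ are non-decreasing, so \eqref{scale} gives $S_{J'}\ge c\log k$ on $[t_a,T^*]$. By \eqref{log}, $P_j\le k^{-c}$ on this interval for all $j\in J''$. At time $t+(j-1)\tau$ the agent $I_{j-1}$ has velocity $u(t)$. Thus the first bound in \eqref{slip} implies
\[
|G_j(t)-G_j(t_a)|\le2\tau+C\sigma T^*k^{-c}=o(R),\qquad j\in J'',\quad t_a\le t\le T^*.
\]
Using again that $\ell_j$ is non-decreasing, we get $S_{J''}(t)\ge(1-o(1))S_{J''}(t_a)\ge\frac1{10}\log k$. By \eqref{log},
\[
\prod_{j\in J_a}(1+\kappa_j)\ge k^{1/20}\qquad\text{on }[T_{a+1},T^*].
\]
Multiplying these bounds for the blocks $J_1,\dots,J_a$, we obtain \eqref{closed}.
\end{proof}

We can now show that a cell behaves as one link of length comparable to $R$.

\begin{Lemma}\label{link}
Let $k$ be large and $\Delta=(L+2)\tau$. With a suitable extension of $P_L$ to $t\le0$, with values in $[0,1]$, the velocity $u_O$ of the output satisfies, for a.e.\ $t>0$,
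\begin{equation}\label{out}
\dot u_O(t)=A(t)\big[\big(P_Ly_0\xi+(1-P_L)u\big)(t-\Delta)-u_O(t)\big].
\end{equation}
Moreover, with $\mu=C_0R^{-\alpha}$, we have $200\mu/K\le A\le\bar A$ on $[0,T^*]$. Here $\bar A$ does not depend on the input or on the load, and $\int_0^t\bar A\le\mu t$ for $t\ge T$.
\end{Lemma}

\begin{proof}
By symmetry, each of $Q^+$, $Q^-$ and $O$ is equidistant from all its leaders. For $t>\Delta$, equation \eqref{out} therefore follows from the $E$-component of \eqref{vel}. The coefficient is $A(t)=2\psi(D(t))$, where $D(t)$ is the distance between $O$ and $Q^+$ at time $t-\tau$. For $0<t\le\Delta$, we trace \eqref{fast} back to the initial data. This shows that the $E$-component of the velocity of $Q^+$ at time $t-\tau$ is a convex combination of $\xi$ and $u(0)$. Since $y_0=1$ and $u=u(0)$ at nonpositive times, this defines the extension of $P_L$.

For $t\ge\Delta$, the $f$-coordinate of $Q^+$ at time $t-\tau$ is $\rho_L(t-\Delta)$. By \eqref{open}, there is $t_0=Ck^2/\sigma$ such that
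\begin{equation}\label{far}
D(t)\ge\tfrac14\min\{\sigma t,R\},\qquad t\ge t_0 .
\end{equation}
So we may take $\bar A=2H$ on $[0,t_0]$ and $\bar A(t)=8H\min\{\sigma t,R\}^{-\alpha}$ afterwards. By \eqref{hyp} we have $t_0=Ck^2T/R=o(TR^{-\alpha})$. Hence, for $t\ge T$,
\[
\int_0^t\bar A\le2Ht_0+\frac{8H}{1-\alpha}\,tR^{-\alpha}\le\mu t .
\]

It remains to bound $D$ from above on $[0,T^*]$. Since $\dot\rho_L\le\sigma P_L$, estimate \eqref{closed} with $a=1$ gives
\[
\rho_L\le Ck+\sigma T_2+\sigma T^*k^{-1/20}=(K+o(1))R .
\]
Let $\Lambda(t)$ be the $E$-component of $x_{Q^+}(t-\tau)-x_O(t)$. Then $\dot\Lambda=\dot u_O/A$ and $1/A=\langle D\rangle^\alpha/(2H)$. We integrate by parts, using $|u_O|\le1$, $D\le CR$, $|\dot D|\le C\sigma$ and \eqref{far}:
\[
|\Lambda(t)|\le\tau+CR^\alpha+C\int_0^{T^*}\sigma\langle D\rangle^{\alpha-1}\le C(k^2+R^\alpha)=o(R).
\]
For $t\ge\Delta$ we have $D(t)\le\rho_L(t-\Delta)+|\Lambda(t)|+\tau$, and for $t\le\Delta$ we have $D(t)\le Ck$. Thus $D\le2KR$ on $[0,T^*]$. By \eqref{K},
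\[
A\ge2\psi(2KR)\ge\tfrac H2(KR)^{-\alpha}\ge200\mu/K.\qedhere
\]
\end{proof}

\subsection{The induction}

Put $\Theta=2\sqrt{q+1}$.

\begin{Proposition}\label{step}
Let $k$ be a large square. Suppose that there is a $(\sigma,T,\delta)$-signal of depth $h$ satisfying \eqref{hyp} and $T\le k^{q/20-3}$. Then there is a $(\sigma/\Theta,\ \lambda T,\ \delta+2k^{-3})$-signal of depth at most $h+CkTR^{-\alpha}$.
\end{Proposition}

\begin{proof}
Define $m$ and $\xi_1,\dots,\xi_m$ by \eqref{load}, with parameters $\sigma/\Theta$, $\lambda T$ and $\mu=C_0R^{-\alpha}$. Since $TR^{-\alpha}\ge R^{1-\alpha}\ge k^3$, we have $m\le CTR^{-\alpha}\le T$.

Let $O_0$ be an agent at rest which follows agent $1$. For $i=1,\dots,m$, let $O_i$ be the output of a cell with input $O_{i-1}$ and load $\xi_i$. The cube $\mathcal Q_{\sigma/\Theta}$ contains $0$, $\xi_i$ and $y_0(t)\xi_i$. By symmetry, by convexity applied to the $E$-components, and by induction on $i$, it contains the velocity $u_i$ of $O_i$ at all times. The same argument applies in every $W$-approximation. This proves (S1) for $O_m$. Since the cube lies in the ball of radius $\sigma/2$, it also shows that all the inputs and loads are admissible.

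We apply Lemma \ref{chain} with $\lambda T$ in place of $T$, so that its final time is $T^*$. By Lemma \ref{link}, the $u_i$ solve \eqref{chaineq} with $y(t)=y_0(t-\Delta)$, and with $p_i(t)$ equal to the value of $P_L(t-\Delta)$ in the $i$-th cell. Condition (a) follows from Lemma \ref{link} and from $\mu\Delta\le CkR^{-\alpha}=o(1)$. By (S2) and \eqref{closed}, condition (b) holds with
\[
t_*=K^qT+\Delta\le\lambda T,\qquad\eta=k^{-q/20}.
\]
Finally, $m\eta\le k^{-3}$ and $e^{-\mu\lambda T}\le k^{-3}$, which gives (c) with $\delta'\le\delta+2k^{-3}$. So $O_m$ is the required signal. Each cell adds at most $L+2$ levels, hence the depth is at most $h+(L+2)m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $p=4/\min\{\alpha,1-\alpha\}$. Let $M$ be the smallest integer such that $M\ge p/(1-\alpha)$ and
\begin{equation}\label{M}
\varrho:=\frac{M-1}{M(1-\alpha)+3}>\frac1{1-\alpha}-\varepsilon.
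\end{equation}
Then $M\le C(\beta)/\varepsilon$. Put $q=20(M+3)$, $d_0=3q+2$ and $\lambda=\max\{2K^q,\Theta^M\}$. It suffices to treat $d=d_0$.

Let $k$ be a large square. We start from the signal of Lemma \ref{base} with $T=k^p$, and we apply Proposition \ref{step} as long as $T\le k^M=k^{q/20-3}$. Let us check that \eqref{hyp} holds throughout. After $s$ steps,
\[
T=\lambda^sk^p\le\lambda k^M,\qquad\sigma=\frac{\Theta^{-s}}{q+1}\ge\frac{\lambda^{-s/M}}{q+1}\ge\frac ck,\qquad\delta\le(2s+1)k^{-3}.
\]
So $s\le C\log k$ and $\delta\le k^{-2}$. Moreover $R=\sigma T$ does not decrease along the iteration, so $R\ge k^p/(q+1)$. This gives the second condition in \eqref{hyp}.

The initial depth is at most $Ck^p$, and each step adds at most
\[
CkT^{1-\alpha}\sigma^{-\alpha}\le Ck^{M(1-\alpha)+2}.
\]
For large $k$, we thus end with a signal of depth at most $k^{M(1-\alpha)+3}-1$, for which $R\ge ck^{M-1}$.

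We now remove the fast agents. By (S2) and Lemma \ref{approx}, a $W$-approximation with $W$ large gives a true HL-flock of the same depth, with an agent whose $e_0$-coordinate at time $T$ is at least $0.9R$. By (S1), the velocity of this agent stays in $\mathcal Q_\sigma$ forever.

Take two copies of this flock sharing agent $1$, transformed by isometries which send $e_0$ to $(e_0\pm f)/\sqrt2$ and fix $e_1,\dots,e_q$. Add one agent, with initial velocity $e_0$, following the two distinguished agents. By symmetry it stays in $f^\perp$, while for all $t\ge T$ its leaders are at distance at least $R/2$ from $f^\perp$. Lemma \ref{last}, with $\nu=e_0$, gives
\[
X_\infty\ge R/2,\qquad B_\infty\le2\psi(R/2)\le CR^{-\alpha}.
\]

Given a large $h$, choose the largest square $k$ with $k^{M(1-\alpha)+3}\le h$. The flock has depth at most $h$, and $R\ge ch^\varrho$. The theorem follows from \eqref{M}.
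\end{proof}

\begin{Remark}
The flocks of Theorem \ref{main} have very many agents and very large leader sets. So the theorem concerns the length $h$ of the longest chain of command. It gives no sharp statement in terms of $N$, or of the parameter $\Gamma\ge h+1$ of \cite{PR}, which counts an agent together with all its direct and indirect leaders. Lower bounds in terms of these two parameters follow from Theorem \ref{planar}.
\end{Remark}

\begin{Remark}
Three questions are not settled here. For $0<\beta<1/2$ and a fixed dimension $d\ge2$, in particular for $d=2,3$, we do not determine the exact exponent of $\mathcal X_d(h)$. Our results place it between $\frac{1-\beta}{1-2\beta}$ and $\frac1{1-2\beta}$, and within $O(1/d)$ of the latter. For $\beta=1/2$, the gap between $e^{c\sqrt h}$ and $e^{Ch}$ remains. Finally, a positive delay destroys the first integrals used in Proposition \ref{line}, and we do not know whether $\mathcal X_1(h)$ is then still linear.
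\end{Remark}

\end{document}
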